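\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\F}{\mathcal{F}_\gamma}

\title{Universal Repulsive Buffers: Network Size and Sample Complexity of a Hard Constraint for Lipschitz Control-Affine Black Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what it costs to enforce an affine hard constraint on a black-box system with a frozen, memoryless policy. We consider bounded Lipschitz control-affine systems with $n$ states and $m$ box-constrained inputs, and assume that at each point of the constraint boundary some unknown action pushes inward at speed $\gamma$. For $n\geq 3$, we build one ReLU network with $O(\gamma^{-(n-2)})$ neurons that is safe for \emph{all} these systems in continuous time, without any data. For $n\geq 4$ and $m\geq 2$, we prove two converses. First, the description length of this network is optimal up to a logarithmic factor, even when the dynamics are known. Second, the minimax number of simulator queries needed to learn a safe policy is $\Theta(\gamma^{-(n-1)}\kappa^{-1/(n-2)})$, where $\kappa$ is the logarithm of the variation allowed to the policy across a buffer along the constraint. This rate holds until $\kappa$ reaches order $\gamma^{-(n-2)}$, and then the number drops to zero. The same law governs arbitrary memoryless policies in discrete time, with time step $\delta t\leq\gamma^3$, disturbances up to $3\gamma/4$, and $\kappa=\ln(1/\delta t)$. Constants depend on $n$ and $m$.
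\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually produces a feedforward policy that is trained in a simulator and then frozen. When this policy drives a robot, we want every trajectory to respect the state constraints, even though the simulator is a black box. With POLICEd RL, Bouvier, Nagpal and Mehr~\cite{policed} obtained such a guarantee for nearly affine dynamics by making a buffer along the constraint repulsive. They also named three obstacles to scaling up. The number of buffer vertices is exponential in the dimension, the nonlinearity of the black box must be bounded from samples, and training may never converge. It remained open which costs belong to their method and which belong to the problem.

In this paper, we determine the cost of the problem for bounded Lipschitz control-affine systems with box-constrained inputs and one affine constraint. Our only further assumption is that the constraint can be enforced with a margin $\gamma$. The action that does so is unknown and changes with the state. The boundary has about $\gamma^{-(n-1)}$ cells, each of which may call for its own action, so one expects a safe policy to need one sample and one parameter per cell. Both expectations turn out to be wrong.

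Our starting observation is that a buffer need not be repulsive everywhere. One repulsive surface inside it stops all trajectories, and nobody needs to know where that surface is. A fixed policy can therefore contain a different surface for each system. The limit to this idea is topological: the surfaces of two systems cannot cross where the systems require opposite actions. We show that these two effects balance at the exponent $n-2$.

For the class above, defined precisely in Section~\ref{sec:framework}, we make three contributions.
\begin{enumerate}
\item For $n\geq3$, one explicit ReLU network with $O(\gamma^{-(n-2)})$ neurons is safe in continuous time for every system of the class (Theorem~\ref{thm:universal}). Under the hypotheses of~\cite{policed}, with box-constrained inputs, $O(m)$ neurons suffice and none of the three obstacles arises (Proposition~\ref{prop:affine}).
\item For $n\geq4$ and $m\geq2$, there is a system for which every safe ReLU network takes $\Omega(\gamma^{-(n-2)})$ bits to describe (Theorem~\ref{thm:size}). In the worst case, knowing the dynamics thus saves at most a logarithmic factor.
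\item For $n\geq4$ and $m\geq2$, we find the minimax number of simulator queries up to constant factors, as a function of the variation of the policy, or of the time step in a disturbed discrete-time model (Theorem~\ref{thm:queries}). In particular, safety without data requires variation $\exp(\Theta(\gamma^{-(n-2)}))$.
\end{enumerate}
The lower bounds concern the trajectories themselves. They do not assume any training algorithm or any kind of safety certificate.

Section~\ref{sec:related} discusses the literature and Section~\ref{sec:prior} recalls POLICEd RL. Section~\ref{sec:framework} states the problem. We construct safe policies in Section~\ref{sec:upper} and prove the matching lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:implementation} collects the steps of the optimal learner, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} Norms, distances and Lipschitz constants refer to the maximum norm. We write $\clip(x):=\min\{1,\max\{0,x\}\}$, and $[\![a,b]\!]$ for the integers from $a$ to $b$. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $n$ and $m$.

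\section{Related works}\label{sec:related}

\subsection{Hard constraints for learned policies}

POLICE~\cite{police} makes a network affine on a chosen polytope, and \cite{mpolice} handles several polytopes. POLICEd RL~\cite{policed} turns this property into a closed-loop guarantee, which \cite{highdegree} extends to high relative degree. Works~\cite{ferlez,liyou} give sufficient sizes for ReLU controllers by approximating a given controller, so the weights depend on the system. Our network serves a whole class with the same weights, and we also bound the size from below.

\subsection{Safety with unknown dynamics}

Controllers with memory can identify the dynamics while they run~\cite{ornik,mesbah}, or search through a dense set of feedback laws~\cite{martensson}. Our lower bounds do not apply to them. The model-free barrier functions of~\cite{lanza} need a definite input gain. The closest precedent for our construction is due to Drakunov~\cite{drakunov}, who handles an unknown control direction with many parallel sliding surfaces, one of which is attractive. We use the same principle with curved surfaces that encode a state-dependent action, in a policy with neither memory nor a clock.

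\subsection{Sample complexity}

Work~\cite{liu} proves exponential lower bounds for estimating reachable sets. Bounds on estimation do not transfer to synthesis, since Theorem~\ref{thm:universal} achieves safety without estimating anything. Work~\cite{kooch} finds minimax rates for the probability of violating a Lyapunov condition, with a known input map and a prescribed controller architecture. We know of no earlier matching bounds for hard constraints that range over all memoryless policies.

\subsection{Techniques}

Our network combines bit extraction~\cite{siegelmann,bartlett}, folding~\cite{telgarsky} and nested dissection~\cite{george}. Our lower bound uses canonical paths~\cite{sinclair}, a greedy packing, and a multiscale entropy argument in the spirit of the local repetition lemma of~\cite{feige}.

\section{Prior Work}\label{sec:prior}

Work~\cite{policed} considers continuous dynamics $\dot s=f(s,a)$ with $a\in\mathcal A$, a constraint $Cs\leq d$, and a polytopic buffer $\mathcal B$ of states with $Cs\in[d-r,d]$. Let $g:=Cf$. A number $\varepsilon\geq0$ is an \emph{approximation measure} if some affine function $\hat g$ of $(s,a)$ satisfies $|g-\hat g|\leq\varepsilon$ on $\mathcal B\times\mathcal A$. Suppose that a policy $\mu$ is affine on $\mathcal B$ and that
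\begin{equation}\label{eq:vertex}
g\big(v,\mu(v)\big)\leq-2\varepsilon\quad\text{at every vertex $v$ of $\mathcal B$.}
\end{equation}
Theorem~1 of~\cite{policed} then shows that no trajectory crosses the buffer, because $g(s,\mu(s))\leq0$ on all of $\mathcal B$. We keep this goal and drop the requirement that the whole buffer be repulsive.

\section{Framework}\label{sec:framework}

We work in normalized coordinates. Let $D:=n-1$ and $Z:=[0,1]^D$. The state is $s=(z,y)\in\mathcal S:=Z\times\mathbb R$, the action set is $\mathcal A:=[-1,1]^m$, and the constraint is $y<0$. We write $g$ for the last component of $f$. Fix a margin $\gamma\in(0,1]$ and a buffer $\mathcal B:=Z\times[-r,0]$ with $\gamma^2\leq r\leq1$.

\begin{definition}
The class $\F$ consists of the maps $f:\mathcal S\times\mathcal A\to\mathbb R^n$ that are affine in $a$, $1$-Lipschitz in $s$, bounded by $1$, and satisfy
\begin{equation}\label{eq:margin}
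\min_{a\in\mathcal A}g\big((z,0),a\big)\leq-\gamma\quad\text{for all } z\in Z.
\end{equation}
\end{definition}

A \emph{policy} is a map $\mu:\mathcal S\to\mathcal A$. We study the two closed loops
\begin{align}
\dot s&=f\big(s,\mu(s)\big), &&\text{with $\mu$ continuous},\label{eq:cont}\\
s_{t+1}&=s_t+\big(f(s_t,\mu(s_t))+u_t\big)\delta t, &&\text{with $\mu$ arbitrary and }\|u_t\|\leq\tfrac34\gamma.\label{eq:disc}
\end{align}
A policy is \emph{safe} for $f$ if every trajectory that starts with $y\leq-r$ satisfies $y<0$ for as long as it remains in $\mathcal S$. In~\eqref{eq:disc} this must hold for all disturbances $u_t$. Unless we say otherwise, safety refers to~\eqref{eq:cont}.

The \emph{variation} $\Var(\mu)$ is the supremum, over $z\in Z$ and $i\in[\![1,m]\!]$, of the total variation of $y\mapsto\mu_i(z,y)$ on $[-r,0]$. It is at most $r$ times the Lipschitz constant of $\mu$. A \emph{ReLU policy} is a policy computed by a feedforward ReLU network with rational weights, skip connections allowed. Its \emph{description length} is the number of bits in a binary listing of its neurons and weights. For lower bounds we only use that a description determines the policy and has at least one bit per neuron.

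A \emph{learner} draws a random seed from a finite set, evaluates $f$ at no more than $N$ adaptively chosen pairs $(s,a)$, and returns a policy. It knows all the parameters of the problem except $f$.

\begin{problem}\label{prob}
How large must a safe ReLU policy be? And what is the least $N$, denoted $N^*$, for which some learner returns, for every $f\in\F$ and with probability at least $1/2$:
\begin{enumerate}
\item[(C)] a policy that is safe in~\eqref{eq:cont} and has $\Var(\mu)\leq K$, for a given $K\geq0$; or
\item[(D)] a policy that is safe in~\eqref{eq:disc}, for a given $\delta t\leq\gamma^3$?
\end{enumerate}
We set $\kappa:=\ln(2+K)$ in case (C) and $\kappa:=\ln(1/\delta t)$ in case (D).
\end{problem}

\section{Universal Repulsive Buffers}\label{sec:upper}

In this section, we build policies that read the depth of the state in the buffer as a string of bits, and use these bits as guesses about the black box.

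\subsection{Guessing one action}

For $x\in[0,1]$, let $x_0:=x$ and
\[
\xi_l(x):=\clip(3x_{l-1}-1),\qquad x_l:=3x_{l-1}-2\xi_l(x),\qquad l\geq1.
\]
A ReLU network with $O(L)$ neurons and weights computes $\xi_1,\dots,\xi_L$.

\begin{lemma}\label{lem:bits}
The function $\xi_l$ has total variation $3^{l-1}$. If $\sigma_1,\dots,\sigma_l\in\{0,1\}$ and $0\leq x-2\sum_{i\leq l}3^{-i}\sigma_i\leq3^{-l}$, then $\xi_i(x)=\sigma_i$ for all $i\leq l$.
\end{lemma}
\begin{proof}
The map $x_0\mapsto x_1$ sends each third of $[0,1]$ affinely onto $[0,1]$, which gives the variation. The hypothesis gives $3x-2\sigma_1\in[0,1]$. Hence $\xi_1(x)=\sigma_1$, and $x_1$ satisfies the same hypothesis for $\sigma_2,\dots,\sigma_l$. We conclude by induction.
\end{proof}

This is already enough for nearly affine dynamics.

\begin{proposition}\label{prop:affine}
Let $f$ be continuous, not necessarily in $\F$, and suppose that \eqref{eq:vertex} holds for some policy and some approximation measure. Then the ReLU policy with $O(m)$ neurons given by $\mu^*_i(z,y):=2\xi_i\big(\clip(1+y/r)\big)-1$ is safe for $f$.
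\end{proposition}
\begin{proof}
Since $\hat g$ is affine in $(s,a)$, one vertex $a^*$ of $\mathcal A$ minimizes $\hat g(s,\cdot)$ for all $s$. By \eqref{eq:vertex}, $\hat g(\cdot,a^*)\leq-\varepsilon$ at the vertices of $\mathcal B$, and hence on $\mathcal B$. Thus $g(\cdot,a^*)\leq0$ on $\mathcal B$. By Lemma~\ref{lem:bits}, $\mu^*=a^*$ on a horizontal slab of $\mathcal B$ of thickness $3^{-m}r$. As $\dot y\leq0$ there, no trajectory crosses this slab.
\end{proof}

The policy $\mu^*$ needs no training, no estimate of $\varepsilon$ and no vertex test. The reason is that nearly affine dynamics have a single best action.

\subsection{Guessing an action that depends on the state}

Let $M=2^p$ be the power of two with $48/\gamma\leq M<96/\gamma$, let $\rho:=M^{-2}<r$, and let $\mathcal G:=Z\cap M^{-1}\mathbb Z^D$. The \emph{label} of $v\in\mathcal G$ is a vertex $a(v)$ of $\mathcal A$ that minimizes $g((v,0),\cdot)$. It can be found with $m+1$ queries. By~\eqref{eq:margin} and the Lipschitz bound,
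\begin{equation}\label{eq:labels}
g\big((z,y),a\big)\leq-\tfrac{15}{16}\gamma\quad\text{if } y\in[-\rho,0]\text{ and } a\in\operatorname{conv}\big\{a(v):\|v-z\|\leq3/M\big\}.
\end{equation}
Guessing every label separately would take order $M^D$ bits. The next lemma saves a factor $M$, and shows how queries reduce the number of bits further.

\begin{definition}\label{def:band}
A policy $\mu$ has a \emph{repulsive band of order $L$} for $f$ if there is an $M$-Lipschitz function $\phi:Z\to[0,1-3^{-L}]$ such that, with $h(s):=y+\rho-\rho\phi(z)$,
\[
0\leq h(s)\leq3^{-L}\rho\quad\Longrightarrow\quad g\big(s,\mu(s)\big)\leq-\tfrac{15}{16}\gamma.
\]
\end{definition}

\begin{lemma}\label{lem:construction}
Let $n\geq3$.
\begin{enumerate}
\item[(a)] Let $\ell\in\{1,2,4,\dots,M\}$. From $O(M^D/\ell)$ queries to any $f\in\F$, one can build a ReLU policy with a repulsive band of order $L=O(\ell^{D-1})$ for $f$, where $L=0$ if $\ell=1$.
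\item[(b)] One ReLU policy with $O(M^{D-1})$ neurons and weights, each weight having $O(\log M)$ bits, has a repulsive band of order $L=O(M^{D-1})$ for every $f\in\F$.
\end{enumerate}
In both cases $\Var(\mu)\leq3^L-1$.
\end{lemma}
\begin{proof}
The idea is to cut $Z$ into chambers. The leading bits of the depth give the labels on the walls. Near a wall the policy ignores the later bits, so the band can change them as it passes from one chamber to the next. All chambers can then reuse the same later bits.

\emph{Walls.} For $j\in[\![0,p]\!]$, let $\mathcal W_j$ be the set of $z\in Z$ having a coordinate in $2^{-j}\mathbb Z$, and let $\delta_j(z):=\dist(z,\mathcal W_j)$. The \emph{chambers of level $j$} are the closed dyadic cubes of side $2^{-j}$. Define $\theta_0(z):=z$ and, coordinatewise, $\theta_{j+1}:=\min\{\theta_j,2^{-j}-\theta_j\}$. Then $\delta_j$ is the smallest coordinate of $\theta_{j+1}$. For $j<p$, the map $\theta_j$ folds each chamber of level $j$ isometrically onto $[0,2^{-j}]^D$, and it preserves membership in $\mathcal G$ and in $\mathcal W_{j+1}$.

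\emph{Slots.} Write $\ell=2^{p-q}$, with $q=0$ in case (b). An \emph{outer slot} is a point $v\in\mathcal G\cap\mathcal W_q$. An \emph{inner slot} is a pair $(j,v)$ with $q\leq j<p$ and $v\in\mathcal G\cap\mathcal W_{j+1}\cap[0,2^{-j}]^D$. There are $O(M^D/\ell)$ outer slots. Since $D\geq2$, there are $\sum_{j=q}^{p-1}O\big((2^{-j}M)^{D-1}\big)=O(\ell^{D-1})$ inner slots, and none if $\ell=1$. We give the slots the bump functions
\[
\beta_v(z):=\clip\big(3-M\|z-v\|\big),\qquad
\beta_{(j,v)}(z):=\min\Big\{\clip\big(3-M\|\theta_j(z)-v\|\big),\ \clip\big(M\delta_j(z)-1\big)\Big\}.
\]
At each $z$ some bump equals $1$. Indeed, let $j\geq q$ be minimal with $\delta_j(z)\leq2/M$, a condition that holds for $j=p$. Rounding the coordinates of $z$ gives $v\in\mathcal G\cap\mathcal W_j$ with $\|v-z\|\leq2/M$. If $j=q$, then $\beta_v(z)=1$. Otherwise $\delta_{j-1}(z)>2/M$, so $v$ and $z$ share a chamber of level $j-1$, and the slot $(j-1,\theta_{j-1}(v))$ has bump $1$ at $z$.

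List the outer slots first, then the inner slots by increasing $j$. With an empty maximum equal to $0$, the functions
\[
\omega_\alpha:=\max_{\alpha'\leq\alpha}\beta_{\alpha'}-\max_{\alpha'<\alpha}\beta_{\alpha'}
\]
satisfy $0\leq\omega_\alpha\leq\beta_\alpha$ and $\sum_\alpha\omega_\alpha=1$.

\emph{The policy.} For $i\in[\![1,m]\!]$, define
\begin{equation}\label{eq:policy}
\mu_i(z,y):=-1+2\sum_\alpha\ReLU\big(\omega_\alpha(z)+\chi_{\alpha,i}(y)-1\big),
\end{equation}
where $\chi_{\alpha,i}\in[0,1]$ is chosen as follows. In case (a), we query the labels of the outer slots and set $\chi_{v,i}:=(1+a(v)_i)/2$, and the inner slots are \emph{guessed}. In case (b), all slots are guessed. We number the pairs $(\alpha,i)$ with $\alpha$ guessed as $l=1,\dots,L$, following the order of the slots, and set $\chi_{\alpha,i}(y):=\xi_l\big(\clip(1+y/\rho)\big)$.

Each term of the sum in~\eqref{eq:policy} lies in $[0,\omega_\alpha]$, so $\mu$ takes values in $\mathcal A$. The term equals $\omega_\alpha\chi_{\alpha,i}$ whenever $\chi_{\alpha,i}\in\{0,1\}$. Lemma~\ref{lem:bits} gives $\Var(\mu)\leq2\sum_{l\leq L}3^{l-1}=3^L-1$. Each fold, bump, running maximum and bit costs $O(1)$ neurons and weights of $O(\log M)$ bits, which gives the size in (b).

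\emph{The band.} Fix $f\in\F$. For an outer slot $\alpha=v$, let $v_\alpha(z):=v$ and $\eta_\alpha(z):=1$. For an inner slot $\alpha=(j,v)$, let $v_\alpha(z)$ be the point that folds to $v$ in the level-$j$ chamber containing $z$, and let $\eta_\alpha(z):=\min\{1,M\delta_j(z)\}$. If the pair $(\alpha,i)$ has number $l$, put
\[
\sigma_l(z):=\eta_\alpha(z)\,\frac{1+a(v_\alpha(z))_i}{2},\qquad\text{and let}\qquad\phi(z):=2\sum_{l=1}^L3^{-l}\sigma_l(z).
\]
For an inner slot, $\sigma_l$ is $M$-Lipschitz on each chamber and vanishes on the walls between chambers. Hence every $\sigma_l$ is a well-defined $M$-Lipschitz map from $Z$ to $[0,1]$, and $\phi$ is $M$-Lipschitz with values in $[0,1-3^{-L}]$.

Let $0\leq h(s)\leq3^{-L}\rho$. Then $x:=1+y/\rho$ lies in $[\phi(z),\phi(z)+3^{-L}]\subseteq[0,1]$. Consider a guessed slot $\alpha$ with $\omega_\alpha(z)>0$, and let $l^*$ be the number of $(\alpha,m)$. If $\alpha=(j,v)$ is inner, then $\delta_{j'}(z)\geq\delta_j(z)>1/M$ for all $j'\leq j$. Thus, whether $\alpha$ is inner or outer, $\eta_{\alpha'}(z)=1$ for all $\alpha'\leq\alpha$, and $\sigma_1(z),\dots,\sigma_{l^*}(z)\in\{0,1\}$. The remainder of $x$ after these $l^*$ terms lies between $0$ and $2\sum_{l^*<l\leq L}3^{-l}+3^{-L}=3^{-l^*}$. By Lemma~\ref{lem:bits}, $2\chi_{\alpha,i}(y)-1=a(v_\alpha(z))_i$ for all $i$. The same identity holds for queried slots by definition. Therefore
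\[
\mu(s)=\sum_{\alpha:\,\omega_\alpha(z)>0}\omega_\alpha(z)\,a\big(v_\alpha(z)\big).
\]
Each slot in this sum has $\|v_\alpha(z)-z\|<3/M$, so \eqref{eq:labels} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:safe}
A continuous policy with a repulsive band of order $L$ for $f\in\F$ is safe in~\eqref{eq:cont}. It is safe in~\eqref{eq:disc} if $2\delta t\leq3^{-L}\rho$.
\end{lemma}
\begin{proof}
Initially $h<0$, and $h<3^{-L}\rho$ implies $y<0$. Note that $\rho M\leq\gamma/48$. Along~\eqref{eq:cont}, $h$ is Lipschitz in time, and $\dot h\leq-\frac{15}{16}\gamma+\rho M<0$ at almost every time spent in the band. Hence $h$ never becomes positive. One step of~\eqref{eq:disc} increases $h$ by at most $(g+\frac34\gamma+2\rho M)\delta t$. This is always less than $2\delta t$, and it is negative in the band. By induction, $h<3^{-L}\rho$ at all steps.
\end{proof}

Lemmas~\ref{lem:construction}(b) and~\ref{lem:safe} prove our first theorem.

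\begin{theorem}\label{thm:universal}
Let $n\geq3$. There is one ReLU policy, with $O(\gamma^{-(n-2)})$ neurons and description length $O(\gamma^{-(n-2)}\log(2/\gamma))$, that is safe in~\eqref{eq:cont} for every $f\in\F$.
\end{theorem}

\begin{remark}\label{rmk:single}
If $m=1$, the ramp $\mu=2\clip(1+y/\rho)-1$ is already safe for all of $\F$. Take $\phi(z):=\clip\big(2-2M\dist(z,\{v:a(v)=1\})\big)$, or $\phi:=0$ if no label equals $1$. On the surface $h=0$ the action is $2\phi(z)-1$, and \eqref{eq:labels} applies to it. As $2\rho M\leq\gamma/24$, the function $h$ decreases near this surface and so stays negative. Lower bounds therefore require $m\geq2$.
\end{remark}

\section{Limits of Frozen Policies}\label{sec:lower}

From now on, $n\geq4$ and $m\geq2$. We first show that safety forces a surface like the one above. We then count how many such surfaces fit in one buffer.

\subsection{Safety forces a surface}

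\begin{definition}
A \emph{fence} for a function $G:\mathcal S\to\mathbb R$ is a continuous $\phi:Z\to[-r,0]$ with $G(z,\phi(z))<\gamma$ for all $z\in Z$.
\end{definition}

\begin{lemma}\label{lem:ratchet}
Consider finitely many bounded continuous functions $G:\mathcal S\to\mathbb R$, none of which has a fence, and a finite set $\mathcal E\subset Z$. There is a smooth $F:Z\to\mathbb R^D$, bounded by $1$, $1$-Lipschitz and zero on $\mathcal E$, such that for each of these $G$ the system $\dot z=F(z)$, $\dot y=G(z,y)$ has a trajectory in $\mathcal S$ from $y=-r$ to $y=0$.
\end{lemma}
\begin{proof}
Without a fence the buffer acts as a ratchet: a slow motion along a suitable path in $Z$ lifts the state one level at a time.

Choose an integer $H$ such that each $G$ changes by less than $\gamma/4$ between points of $\mathcal B$ at distance at most $2/H$. Let $y_l:=-r+lr/H$, and fix one $G$. A pair $(v,l)$ with $v\in Z\cap H^{-1}\mathbb Z^D$ and $l\in[\![0,H]\!]$ is \emph{rising} if $l<H$ and $G(v,y_l)\geq\gamma/2$. A \emph{ladder} is a sequence of pairs $(v_0,l_0),\dots,(v_T,l_T)$, $T\geq0$, in which all pairs before the last are rising and
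\[
l_0=0,\qquad l_{i+1}\leq l_i+1,\qquad\|v_{i+1}-v_i\|\leq1/H.
\]
Let $\bar l(v)$ be the largest $l$ such that some ladder ends at $(v,l)$. Every $(v,l)$ with $l\leq\bar l(v)$ then also ends a ladder.

Suppose that $\bar l<H$ everywhere. In a cell of the lattice, let $v^+$ and $v^-$ be vertices where $\bar l$ is largest and smallest. If $\bar l(v^-)\leq l\leq\bar l(v^+)$, then $(v^+,l)$ is not rising, since otherwise we could append $(v^-,l+1)$ to a ladder ending there. Let $\phi$ be the cellwise multilinear interpolation of $v\mapsto y_{\bar l(v)}$. Each point of its graph is within $1/H$ of such a point $(v^+,y_l)$, so $G<3\gamma/4$ on the graph. Then $\phi$ is a fence, a contradiction. Hence each $G$ has a ladder with $l_T=H$.

For each $G$, consider the polygonal path that visits $v_i$ at time $i$. Since $D\geq3$, general position~\cite{hirsch} lets us approximate these paths uniformly within $1/H$ by pairwise disjoint, smoothly embedded arcs in $\operatorname{int}(Z)\setminus\mathcal E$. Extend the velocities of the arcs to a smooth field $\tilde F$ with compact support in $\operatorname{int}(Z)\setminus\mathcal E$. Let $F:=\nu\tilde F$, with $0<\nu\leq\gamma/4$ small enough for the required bounds.

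Start at the beginning of the arc of $G$, with $y=-r$. For $t\in[i/\nu,(i+1)/\nu]$ we have $\|z(t)-v_i\|\leq2/H$, so $\dot y>\gamma/4$ whenever $y\in[y_{l_i},y_{l_i+1}]$. This period lasts at least $4/\gamma$. If $y\geq y_{l_i}$ at its start, then $y\geq y_{l_i+1}\geq y_{l_{i+1}}$ at its end. By induction, $y$ reaches $y_H=0$.
\end{proof}

\subsection{A family of hard systems}

Let $b:=16D$, $B:=bD$ and $\lambda:=32\gamma$. Choose an integer $k\geq1$ with $kB\lambda\leq1$, and pack $R:=\lfloor1/(kB\lambda)\rfloor^D$ cubes of side $kB\lambda$ into $Z$. We call them \emph{rooms}. In units of $\lambda$, a room is a translate of $[0,kB]^D$, and it contains the following sets.
\begin{itemize}
\item The \emph{block} of index $v\in[\![0,k-1]\!]^D$ is $Bv+[1,B-1]^D$.
\item A \emph{cable of direction $j$} is the convex hull of $k$ blocks whose indices differ only in coordinate $j$. Each direction has $P:=k^{D-1}$ cables.
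\item A cable of direction $j$ through block $v$ contains $b$ \emph{wires}. For $i\in[\![1,b]\!]$, wire $i$ is its intersection with the hyperplane $z_2=Bv_2+i$ if $j=1$, and with $z_1=Bv_1+(j-2)b+i$ if $j\geq2$.
\end{itemize}
The \emph{type} $\iota(e)$ of a wire $e$ is $1$ if $j=1$, and $2$ otherwise. Wires are convex, and distinct wires of the same type are at distance at least $\lambda$. We say that a cable of direction $1$ and a cable of another direction \emph{cross} if they share a block. In that case every wire of the first meets every wire of the second.

A \emph{word} $w$ assigns a sign $w_e\in\{-1,1\}$ to each wire of each room. It defines
\begin{equation}\label{eq:hard}
g_w(z,a):=-\gamma+\frac14\sum_e\max\Big\{0,\frac\lambda2-\dist(z,e)\Big\}\big(1-w_e\,a_{\iota(e)}\big).
\end{equation}
At each $z$, at most one wire of each type contributes. Hence $g_w$ is $1$-Lipschitz in $z$, takes values in $[-\gamma,15\gamma]$, and has minimum $-\gamma$ over $a$. Thus $(F,g_w)\in\F$ for $F=0$ and for every $F$ given by Lemma~\ref{lem:ratchet}. Moreover,
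\begin{equation}\label{eq:forced}
z\in e\ \text{ and }\ g_w(z,a)<\gamma\quad\Longrightarrow\quad w_e\,a_{\iota(e)}>\tfrac12.
\end{equation}

\begin{definition}\label{def:stacked}
A set $\Gamma$ of words is \emph{$K$-stacked} if there are functions $\phi_w:Z\to\mathbb R$, $w\in\Gamma$, with the following properties for each wire $e$.
\begin{enumerate}
\item[(S1)] If $w_e\neq w'_e$, then either $\phi_w<\phi_{w'}$ on all of $e$, written $w\prec_ew'$, or $\phi_{w'}<\phi_w$ on all of $e$, written $w'\prec_ew$.
\item[(S2)] Every chain $w^0\prec_ew^1\prec_e\dots\prec_ew^T$ has length $T\leq K$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:stacked}
\emph{(a)} If $\mu$ is continuous and $\Var(\mu)\leq K$, then the words $w$ for which $(z,y)\mapsto g_w(z,\mu(z,y))$ has a fence form a $K$-stacked set.

\noindent\emph{(b)} For any policy $\mu$, the words $w$ such that $\mu$ is safe for $(0,g_w)$ in~\eqref{eq:disc} form an $r/(\gamma\,\delta t)$-stacked set.
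\end{lemma}
\begin{proof}
(a) Let $\phi_w$ be a fence. If $w_e\neq w'_e$ and $z\in e$, then by~\eqref{eq:forced} the values of $\mu_{\iota(e)}(z,\cdot)$ at $\phi_w(z)$ and $\phi_{w'}(z)$ differ by more than $1$. So $\phi_w-\phi_{w'}$ has no zero on the connected set $e$, which gives (S1). Each link of a chain uses more than one unit of variation above a fixed $z\in e$, which gives (S2).

(b) Let $\tau:=\gamma\,\delta t$. Let $\phi_w(z)\in[-r,0]$ be the supremum of the $y$ such that $(z,y)$ is reachable in $\mathcal S$ from $\{y\leq-r\}$. If $(z,y)$ is reachable, so is every $(z',y')\in\mathcal S$ with
\begin{equation}\label{eq:step}
\|z'-z\|\leq\tfrac34\tau,\qquad\big|y'-y-g_w(z,\mu(z,y))\,\delta t\big|\leq\tfrac34\tau.
\end{equation}
Since $g_w\geq-\gamma$, it follows that $|\phi_w(z)-\phi_w(z')|\leq\tau/4$ when $\|z-z'\|\leq3\tau/4$.

Apply~\eqref{eq:step} with $z'=z$ and a reachable $y>\phi_w(z)-\tau/4$. We get a reachable interval of length $3\tau/2$ whose upper end lies in $[\phi_w(z)-\tau/2,\phi_w(z)]$. It contains $\mathcal I_w(z):=[\phi_w(z)-3\tau/2,\ \phi_w(z)-\tau/2]$. On $\mathcal I_w(z)$ we have $g_w(z,\mu(z,y))\leq3\gamma/4$, since otherwise \eqref{eq:step} would lead above $\phi_w(z)$.

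If $w_e\neq w'_e$ and $z\in e$, then \eqref{eq:forced} shows that $\mathcal I_w(z)$ and $\mathcal I_{w'}(z)$ are disjoint, so $|\phi_w(z)-\phi_{w'}(z)|>\tau$. This difference changes by at most $\tau/2$ between nearby points of the convex set $e$, so its sign is constant. This gives (S1), and (S2) with the bound $r/\tau$.
\end{proof}

\subsection{Counting the surfaces}

The next lemma is the core of the lower bounds.

\begin{lemma}\label{lem:count}
A $K$-stacked set contains at most a fraction $\big(2D\,(bK+1)^{32}\,2^{-P}\big)^R$ of all words.
\end{lemma}
\begin{proof}
We show that the order of two surfaces spreads from one wire to most of a room. Words that differ on most cables can then be sorted, and a long sorted list needs many levels.

The restrictions of the words of $\Gamma$ to one room form a $K$-stacked set for that room, as we see by keeping one word for each restriction. Since $\Gamma$ lies in the product of these sets, it suffices to treat $R=1$.

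\emph{Step 1: ranks.} Let $\rk_e(w)\in[0,K]$ be the length of the longest $\prec_e$-chain ending at $w$. By (S1), $w_e\neq w'_e$ implies $\rk_e(w)\neq\rk_e(w')$. We claim that
\begin{equation}\label{eq:rank}
\rk_e(w)<\rk_e(w')\quad\Longrightarrow\quad\phi_w<\phi_{w'}\text{ on }e.
\end{equation}
Suppose instead that $\phi_{w'}(z)\leq\phi_w(z)$ for some $z\in e$. If $w_e\neq w'_e$, then $w'\prec_ew$. If $w_e=w'_e$, then the predecessor $w''$ of $w'$ in a longest chain has the opposite sign on $e$ and satisfies $\phi_{w''}(z)<\phi_w(z)$, so $w''\prec_ew$. In both cases $\rk_e(w)\geq\rk_e(w')$, which proves the claim.

For a cable $Q$, let $\rk_Q(w)\in[0,bK]$ be the sum of the ranks on its $b$ wires. Say that $w$ and $w'$ \emph{differ on $Q$} if they differ on one of these wires. Suppose that they differ on two crossing cables $Q$ and $Q'$. Each cable then has a wire $e$ with $\rk_e(w')-\rk_e(w)\neq0$. Every such wire of $Q$ meets every such wire of $Q'$, so by~\eqref{eq:rank} all these nonzero differences have the same sign. Therefore
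\begin{equation}\label{eq:cross}
\big(\rk_Q(w')-\rk_Q(w)\big)\big(\rk_{Q'}(w')-\rk_{Q'}(w)\big)>0.
\end{equation}

\emph{Step 2: far words can be sorted.} Call two words \emph{far} if, in each direction, they differ on all but at most $P/(8D)$ cables. Let $w,w'\in\Gamma$ be far. Choose independent uniform block indices $v$ and $v'$. For $j\in[\![1,D]\!]$, let $v^j$ take coordinates $2,\dots,j$ from $v'$ and the others from $v$. Let $Q_j$ be the cable of direction $1$ through $v^j$. For $j\geq2$, the cable of direction $j$ through $v^j$ crosses both $Q_{j-1}$ and $Q_j$.

Each of these $2D-1$ cables is uniform within its direction. So, with probability at least $3/4$, the two words differ on all of them. In that event, by~\eqref{eq:cross}, the rank differences on $Q_1$ and $Q_D$ are nonzero and have the same sign. Let $\pi_+$ and $\pi_-$ be the fractions of cables of direction $1$ on which $\rk_Q(w')-\rk_Q(w)$ is positive and negative. Since $Q_1$ and $Q_D$ are independent,
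\[
\max\{\pi_+,\pi_-\}\geq\pi_+^2+\pi_-^2\geq\tfrac34.
\]
Write $w<w'$ if $\pi_+\geq3/4$. Exactly one of $w<w'$ and $w'<w$ holds. There is no cycle of length three, because three sets of density at least $3/4$ have a common cable. Thus $<$ is a total order on any family of pairwise far words of $\Gamma$.

\emph{Step 3: sorted families are small.} Take $2^J$ pairwise far words of $\Gamma$. Index them in increasing order as $w^U$, with $U\in\{0,1\}^J$ ordered lexicographically. Let $U$ be uniform, let $Q$ be an independent uniform cable of direction $1$, and let $X:=\rk_Q(w^U)$. As $X$ takes at most $bK+1$ values, the chain rule for mutual information~\cite{cover} gives
\[
\ln(bK+1)\geq I(U;X\mid Q)=\sum_{i=1}^JI(U_i;X\mid U_{<i},Q).
\]
Given $(U_{<i},Q)$, let $X_0$ and $X_1$ be independent, with the laws of $X$ given $U_i=0$ and $U_i=1$. Let $\Delta$ be the total variation distance between these laws. Each law is at distance $\Delta/2$ from their average, so by Pinsker's inequality the $i$th term is at least $\mathbb E[\Delta^2]/2$.

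Replacing $X_1$ by an independent copy of $X_0$ shows that the conditional probability of $X_0<X_1$ is at most $1/2+\Delta$. By the definition of $<$, its average over $Q$ is at least $3/4$. Hence $\mathbb E[\Delta]\geq1/4$, and each term is at least $1/32$. This gives $2^J\leq(bK+1)^{32}$. Every pairwise far family in $\Gamma$ therefore has at most $2(bK+1)^{32}$ members.

\emph{Step 4: packing.} A uniformly random word agrees with a given word on each cable with probability $2^{-b}$, independently. By a union bound over directions and sets of cables, it fails to be far from the given word with probability at most $D\,2^P2^{-bP/(8D)}=D\,2^{-P}$. Every word of $\Gamma$ fails to be far from some member of a maximal pairwise far family in $\Gamma$. Step 3 then gives the lemma.
\end{proof}

\subsection{Network size and number of queries}

We can now answer both parts of Problem~\ref{prob}.

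\begin{theorem}\label{thm:size}
Let $n\geq4$, $m\geq2$ and $\gamma\leq1/(512n^2)$. There is an $f\in\F$ such that every ReLU policy that is safe for $f$ in~\eqref{eq:cont} has description length at least
\[
S:=\frac1{33}\left\lfloor\frac1{512\,n^2\gamma}\right\rfloor^{n-2}-\log_2n-5.
\]
\end{theorem}
\begin{proof}
Assume $S>0$ and take $k:=\lfloor1/(512n^2\gamma)\rfloor$, so that $kB\lambda\leq1$. Fewer than $2^{S+1}$ ReLU policies have description length at most $S$. Along a vertical line, each neuron at most doubles the number of affine pieces, so each of these policies has variation at most $K:=2^{S+1}$. Note that $bK+1\leq n\,2^{S+5}$. By Lemmas~\ref{lem:stacked}(a) and~\ref{lem:count}, the fraction of words for which at least one of these policies yields a fence is less than
\[
2^{S+1}\cdot2n\,\big(n\,2^{S+5}\big)^{32}\,2^{-P}=n^{33}\,2^{33S+162-P}<1.
\]
So there is a word $w$ for which none of them does. Lemma~\ref{lem:ratchet} gives a single $F$ such that all of them are unsafe for $f=(F,g_w)$.
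\end{proof}

For fixed $n$ and $m$, this matches Theorem~\ref{thm:universal} up to a factor $O(\log(1/\gamma))$. It is also exponential in $n$ at the inverse-polynomial margin $\gamma=1/(1024n^2)$.

\begin{theorem}\label{thm:queries}
Let $n\geq4$ and $m\geq2$. There are $\gamma_0,c_1,c_2>0$, depending only on $n$ and $m$, such that for $\gamma\leq\gamma_0$ and in both cases (C) and (D) of Problem~\ref{prob},
\begin{align*}
N^*&\leq c_2\,\gamma^{-(n-1)}\kappa^{-1/(n-2)}&&\text{always},\\
N^*&\geq c_1\,\gamma^{-(n-1)}\kappa^{-1/(n-2)}&&\text{if }\kappa\leq c_1\gamma^{-(n-2)},\\
N^*&=0&&\text{if }\kappa\geq c_2\gamma^{-(n-2)}.
\end{align*}
The upper bounds are attained by a deterministic, nonadaptive learner that always succeeds.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lem:safe}, a policy of Lemma~\ref{lem:construction} solves the problem as soon as $L\leq\kappa/5$. Indeed, in case (C) either $L=0$, or $\kappa\geq5$ and $3^L\leq(2+K)^{1/4}\leq1+K$. In case (D), since $\rho>\gamma^2/96^2\geq\delta t^{2/3}/96^2$, we have $3^L\leq\delta t^{-1/4}\leq\rho/(2\delta t)$ when $\gamma_0$ is small.

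Choose $c_0$ such that $L\leq c_0\ell^{D-1}$ in Lemma~\ref{lem:construction}(a) and $L\leq c_0M^{D-1}$ in Lemma~\ref{lem:construction}(b). If $c_0M^{D-1}\leq\kappa/5$, part (b) gives $N^*=0$. Otherwise let $\ell\geq1$ be the largest power of two with $c_0\ell^{D-1}\leq\kappa/5$, or $\ell=1$ if there is none. Then $\ell=\Omega(\kappa^{1/(D-1)})$, and part (a) uses $O(\gamma^{-D}\kappa^{-1/(D-1)})$ queries.

\emph{Lower bound.} In case (D), set $K:=r/(\gamma\,\delta t)\leq\delta t^{-2}$. In both cases $\ln(2+K)=O(\kappa)$. Let $k$ be the least positive integer with
\[
P=k^{D-1}\geq2\log_2\big(2D(bK+1)^{32}\big).
\]
Then $P\geq4$ and $k=O(\kappa^{1/(D-1)})$. If $\kappa\leq c_1\gamma^{-(D-1)}$ with $c_1$ small, then $kB\lambda\leq1$ and $R\geq(2kB\lambda)^{-D}$. By Lemma~\ref{lem:count}, a $K$-stacked set contains at most a fraction $2^{-RP/2}$ of the words.

Run a successful learner with $N$ queries on $(0,g_w)$, with $w$ uniform. By~\eqref{eq:hard}, each query has at most four possible answers. For each seed, the learner thus has at most $4^N$ possible outputs. In case (D), Lemma~\ref{lem:stacked}(b) bounds its average probability of success by $4^N2^{-RP/2}$.

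In case (C), Lemma~\ref{lem:stacked}(a) gives the same bound on the probability that the output $\mu$ has variation at most $K$ and that $g_w(z,\mu(z,y))$ has a fence. There are finitely many seeds and words. Apply Lemma~\ref{lem:ratchet} to all the resulting functions $g_w(z,\mu(z,y))$ that have no fence, with $\mathcal E$ the set of all $z$ queried in any run. Since $F$ vanishes on $\mathcal E$, the learner behaves identically on $(0,g_w)$ and on $(F,g_w)$. On the latter system, each output without a fence is unsafe. So the average probability of success on the systems $(F,g_w)$ is at most $4^N2^{-RP/2}$.

In both cases $4^N2^{-RP/2}\geq1/2$. Hence $N\geq RP/4-1/2\geq RP/8=\Omega(\gamma^{-D}/k)$, as claimed.
\end{proof}

For example, if $\delta t=\gamma^3$, then the sample complexity over all memoryless policies is $\Theta\big(\gamma^{-(n-1)}/\log^{1/(n-2)}(1/\gamma)\big)$.

\begin{remark}
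By~\eqref{eq:forced}, a policy satisfies $g_w\leq0$ on the whole plane $y=0$ for at most one word. With $k=1$ there are $\Theta(\gamma^{-(n-1)})$ wires. Imposing repulsion at every boundary point, as \eqref{eq:vertex} does, therefore costs $\Omega(\gamma^{-(n-1)})$ bits for some known system. For small $\gamma$, this exceeds the length of the network of Theorem~\ref{thm:universal}, which serves all systems at once.
\end{remark}

\section{Implementation}\label{sec:implementation}

Algorithm~\ref{alg} lists the steps of the learner of Theorem~\ref{thm:queries}. The proof of Lemma~\ref{lem:safe} uses the policy only on the layer $-\rho\leq y\leq0$, whose thickness is less than $\gamma^2$. Below this layer, any admissible actions may be applied, including those of an RL agent that is still exploring. A trajectory that stays below the layer is unchanged, and so is its reward.

\begin{algorithm}[htbp]
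\caption{Universal repulsive buffer}\label{alg}
\begin{algorithmic}[1]
\Require Black box $f\in\F$, margin $\gamma\leq\gamma_0$, budget $\kappa$
\If{$c_0M^{D-1}\leq\kappa/5$}
\State Set $q=0$ and guess all slots
\Else
\State Choose $\ell=2^{p-q}$ as in the proof of Theorem~\ref{thm:queries}
\State Query the labels on the walls $\mathcal W_q$ and guess the inner slots
\EndIf
\State Apply policy~\eqref{eq:policy} on the layer $-\rho\leq y\leq0$
\Ensure Trajectories starting with $y\leq-r$ satisfy $y<0$ while they remain in $\mathcal S$
\end{algorithmic}
\end{algorithm}

\section{Conclusion}\label{sec:conclusion}

\noindent\textbf{Summary.} For Lipschitz control-affine systems with a feasibility margin, at least four states and at least two inputs, we determined the worst-case description length of a safe ReLU policy up to a logarithm. We also determined, up to constants, the number of queries needed to learn a safe frozen policy. The exponential cost met in~\cite{policed} can be avoided for nearly affine dynamics and for a single input. With two inputs whose safe values depend on the state, it belongs to the problem.

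\noindent\textbf{Limitations.} The data-free network of Theorem~\ref{thm:universal} has enormous variation and assumes exact state measurements. Theorem~\ref{thm:queries} shows that this variation is unavoidable, so we do not propose the network as a practical controller, and we report no simulations. Feasibility is assumed and is not certified by our learner. We treat one affine constraint over a cubical face, with box-constrained inputs. The lower bounds are worst-case statements and leave $n\leq3$ open. Theorem~\ref{thm:size} counts bits, so it does not bound the number of neurons when weights have unlimited precision. The discrete-time lower bound uses the disturbance in~\eqref{eq:disc}.

\noindent\textbf{Future Directions.} The exponents for smoother dynamics, for several constraints and for high relative degree remain to be found. It would also be useful to identify classes of mechanical systems, between the nearly affine and the Lipschitz ones, that admit a universal buffer of moderate variation.

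\end{document}
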